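# Finite Termination of the Constant Stepsize Modified Subgradient Algorithm on Semialgebraic Problems: Decidable for One Constraint, Undecidable for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified subgradient algorithm (MSG) solves the sharp Lagrangian dual of a nonconvex problem. Burachik, Iusem and Melo proved that, when a dual solution exists, a constant stepsize makes the dual sequence converge, and a normalized stepsize makes the algorithm stop after finitely many iterations. We ask when the constant stepsize version also stops, assuming semialgebraic data and exact arithmetic. For one equality constraint and any semialgebraic tie-breaking rule, we give a procedure which decides the question. For two or more constraints we prove that no such procedure exists, for any positive rational stepsize and deflection parameter. The question is already undecidable for one fixed problem in three variables, with the starting point as the only input. In the runs involved, every subproblem has a unique solution, and those that do not stop converge linearly. Undecidability also holds for polynomial data on a cube. As a by-product we show that, given enough constraints, the primal sequence can follow any continuous dynamical system on a compact subset of a cube.

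**Keywords.** Nonconvex optimization, sharp Lagrangian, modified subgradient algorithm, finite termination, semialgebraic problems, undecidability.

## 1 Introduction

The sharp augmented Lagrangian [18, Chapter 11] closes the duality gap for a large class of nonconvex problems. Its dual problem is to maximize a concave function of a multiplier and a penalty parameter. Each evaluation of this function requires a global minimization. If the minimizer happens to be feasible, it is an exact primal solution. It is therefore of interest to know whether a dual method ever reaches this situation.

Gasimov [13] introduced a modified subgradient algorithm for this dual problem, along which the dual values increase strictly. It was analyzed further in [5]. Burachik, Iusem and Melo [6] proposed two stepsize rules that need no estimate of the optimal value. Suppose that a dual solution exists. Under the first rule, MSG-1, which allows constant stepsizes, the dual sequence converges and the primal accumulation points are optimal. Under the second, MSG-2, the stepsize is divided by the constraint violation, and the algorithm stops after finitely many iterations. Both rules were extended to inexact subproblems and infinite dimensions in [7, 9], and their penalty versions are compared on a control problem in [8].

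Thus MSG-2 stops exactly when a dual solution exists, and for semialgebraic data this can be tested by quantifier elimination. MSG-1 has the same stopping test, which it passes on some problems and not on others. To our knowledge, no characterization of its finite termination has been given. Simple examples suggest a criterion that compares the stepsize with a curvature.

In this paper we determine for which numbers of constraints there is a computable criterion. We consider constant stepsizes and semialgebraic data. With one equality constraint, termination is decidable (Theorem 3.1). With two it is undecidable (Theorem 4.1), so no necessary and sufficient condition can be checked by an algorithm, and the terminating runs have no computable iteration bound. We also show that the primal sequence can be chaotic for semialgebraic data (Theorem 5.1), in contrast with the descent methods of [1].

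It is known that general piecewise affine maps of the plane can simulate Turing machines [15, 16]. In optimization, online gradient descent can encode polynomial space computations through its input sequence [10], and block Gauss–Seidel methods may have no effective error control on computable continuous functions [3]. These results do not apply to MSG-1, whose iteration is far from arbitrary. Each step is a rescaled supergradient of one concave function and lies on a fixed circular cone. When a dual solution exists, every dual trajectory has finite length. With two constraints there are only three dual variables. We simulate Conway's arithmetic programs [11] under these restrictions by storing the integer being processed as the time at which one decaying component of the iterate catches up with another. As in the counterexamples of [4], we choose the trajectories first and build the problem around them.

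Section 2 describes the algorithm and the results we use. Section 3 treats one constraint. Section 4 treats two constraints and contains the main result. Section 5 concerns the primal sequence.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathbb R_+=[0,\infty)$. A point is *algebraic* if its coordinates are real algebraic numbers.

## 2 Preliminaries

The primal problem is

$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in K,\quad h(x)=0. \tag{P}$$

Here $K\subset\mathbb R^n$ is compact, $f:K\to\mathbb R$ is lower semicontinuous and $h:K\to\mathbb R^m$ is continuous. We call $m$ the number of constraints. We assume that (P) is feasible and denote its optimal value by $M_P$. For $(y,c)\in\mathbb R^m\times\mathbb R_+$, let

$$L(x,y,c)=f(x)-\langle y,h(x)\rangle+c\|h(x)\|,\qquad q(y,c)=\min_{x\in K}L(x,y,c),$$

and let $A(y,c)$ be the set of minimizers. Since $\sup q=M_P$ by [18, Theorem 11.59], the dual solution set is $D_*=\{(y,c):q(y,c)=M_P\}$.

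Throughout the paper we fix rational numbers $s>0$ and $\alpha>0$, and put $a=1+\alpha$. By MSG-1 we mean the following constant stepsize case of Algorithm 1 in [6].

**Step 0.** Take $(y_0,c_0)\in\mathbb R^m\times\mathbb R_+$ and $k=0$.

**Step 1.** Select $x_k\in A(y_k,c_k)$. If $h(x_k)=0$, stop.

**Step 2.** Put $y_{k+1}=y_k-s\,h(x_k)$ and $c_{k+1}=c_k+as\|h(x_k)\|$. Increase $k$ by one and return to Step 1.

Replacing $s$ by $s/\|h(x_k)\|$ gives a case of MSG-2. The next theorem collects Theorems 3.1(c), 3.3 and 4.1 and Proposition 3.1 of [6].

**Theorem 2.1** *If MSG-1 or MSG-2 stops at iteration $k$, then $x_k$ solves (P) and $(y_k,c_k)\in D_*$. If $D_*\neq\emptyset$, then MSG-2 stops. If $D_*\ne\emptyset$ and MSG-1 does not stop, then its dual sequence converges to a point of $D_*$, and the accumulation points of its primal sequence solve (P).*

**Example 2.1** Let $K=[0,1]$, $f(x)=x^2/2-x$, $h(x)=x$ and $(y_0,c_0)=(0,0)$. MSG-1 gives $x_0=1$ and $x_{k+1}=\max\{0,(1-(1+a)s)x_k\}$. It stops if and only if $(1+a)s\ge1$.

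We call (P) *semialgebraic* if $K$ and the graphs of $f$ and $h$ are given by finite Boolean combinations of polynomial inequalities with real algebraic coefficients. A *selection rule* is a map $(y,c)\mapsto x(y,c)\in A(y,c)$ whose graph is given in the same way. The lexicographically least minimizer is an example.

**Definition 2.1** *$\mathrm{STOP}(m)$ is the following decision problem. Given a semialgebraic problem with $m$ constraints, a selection rule and an algebraic starting point, determine whether MSG-1 stops.*

We need two facts from real algebraic geometry [2, 12].

**(S1)** Quantifiers can be eliminated effectively from first order formulas over the ordered field of real numbers with algebraic constants. In particular, sentences of this kind are decidable, and the iterates of MSG-1 in Definition 2.1 are algebraic and can be computed exactly.

**(S2)** A subset of $\mathbb R$ defined by a first order formula, with arbitrary real constants, is a finite union of points and intervals. A function $\mathbb R\to\mathbb R$ so defined is differentiable outside a finite set.

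By Theorem 2.1 and (S1), the analogue of $\mathrm{STOP}(m)$ for MSG-2 is decidable for every $m$.

A finite list of positive rationals defines a process on the positive integers. The current integer is multiplied by the first member of the list which gives an integer product. If there is no such member, the process halts. Conway showed that these processes simulate register machines, which gives the following result.

**Theorem 2.2** ([11]) *There is a list for which the set of initial integers leading to a halt is undecidable.*

We use it in the following form.

**Lemma 2.1** *There exist a positive multiple $p$ of $4$, a set $H$ of even residues modulo $p$, and a rational $b_r\ge2$ for each even residue $r\notin H$, with the following property. Consider the process which, at a positive even integer $N\equiv r \pmod p$, halts if $r\in H$ and moves to $b_rN$ otherwise. Then $b_rN$ is always an even integer, and the set of initial values leading to a halt is undecidable. The modulus $p$ can be taken arbitrarily large.*

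*Proof.* Write the fractions of Theorem 2.2 in lowest terms. Multiply them all by a prime that divides no denominator and is large enough to make them at least $2$. The new process visits the same integers as the old one, up to powers of this prime, and selects the corresponding fractions. Represent its current integer $j$ by $N=2j$. If $p$ is any multiple of four times the product of the denominators, then $N \bmod p$ determines which fraction, if any, is selected. □

## 3 One constraint

In this section $m=1$ and (P) is semialgebraic. We use the coordinates $v_+=c-y$ and $v_-=c+y$, and define

$$q_\pm(v)=\min\{f(x)+v|h(x)| : x\in K,\ \pm h(x)\ge0\},\qquad v\in\mathbb R .$$

These functions are concave, nondecreasing, semialgebraic and at most $M_P$. Moreover, $q(y,c)=\min\{q_+(v_+),q_-(v_-)\}$.

Suppose that $x\in A(y,c)$ and $\pm h(x)>0$. Then $x$ attains $q_\pm(v_\pm)$, so $|h(x)|$ is a supergradient of $q_\pm$ at $v_\pm$. Step 2 increases

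$$v_\pm\ \text{ by }\ (a+1)s|h(x)|,\qquad v_\mp\ \text{ by }\ (a-1)s|h(x)|. \tag{3.1}$$

Fix a selection rule. A subset of $\mathbb R\times\mathbb R_+$ is a *trap* if, at each of its points, the selected minimizer is infeasible and the next iterate lies in the subset. Such sets are the usual certificates of nontermination in program verification [14]. We show that three shapes suffice. Given $(\bar v_+,\bar v_-)$ and $\varepsilon>0$, write $\tau_\pm=\bar v_\pm-v_\pm$ and define the subsets of $\mathbb R\times\mathbb R_+$

$$S_0=\{0<\max\{\tau_+,\tau_-\}<\varepsilon\},\qquad S_\pm=\{0<\tau_\pm<\varepsilon,\ (a+1)\tau_\mp=(a-1)\tau_\pm\}.$$

**Lemma 3.1** *Suppose that $D_*\ne\emptyset$ and MSG-1 does not stop. Then, for some $(\bar v_+,\bar v_-)$ and $\varepsilon>0$, one of $S_0,S_+,S_-$ is a trap and contains an iterate.*

*Proof.* Let $(\bar v_+,\bar v_-)$ be the limit of the dual sequence, which lies in $D_*$ by Theorem 2.1. By (3.1), the values $\tau_\pm^k$ along the run are positive and decrease to zero.

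Suppose first that $h(x_k)$ eventually has constant sign, say positive. Summing (3.1) gives $(a+1)\tau_-^k=(a-1)\tau_+^k$ for large $k$. Parametrize this line by $\tau_+$, and consider the parameters at which $c\ge0$ and the selected minimizer satisfies

$$0<(a+1)s\,h(x)<\tau_+ .$$

They include $\tau_+^k$ for all large $k$, so by (S2) they include an interval $(0,\varepsilon)$. By (3.1), $S_+$ is then a trap, and it contains all late iterates.

Suppose now that both signs occur infinitely often. Whenever $h(x_k)>0$, the function $q_+$ has a positive supergradient at $v_+^k$, so $q_+(v)<M_P$ for $v<v_+^k$. Since the limit lies in $D_*$, we obtain

$$q_+(v)<M_P\iff v<\bar v_+ . \tag{3.2}$$

By (S2), $q_+$ is differentiable on some interval $(\bar v_+-\varepsilon,\bar v_+)$. The inequality

$$(a+1)s\,q_+'(\bar v_+-\tau)<\tau \tag{3.3}$$

holds at $\tau=\tau_+^k$ for all large $k$ with $h(x_k)>0$, because $\tau_+^{k+1}>0$. By (S2) again, after reducing $\varepsilon$, it holds on $(0,\varepsilon)$. The same statements hold for $q_-$, and we take a common $\varepsilon$.

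At a point of $S_0$ we have $q<M_P$, by (3.2) and its analogue. Hence the selected minimizer $x$ is infeasible, say $h(x)>0$. Then $q_+(v_+)=q<M_P$, so $0<\tau_+<\varepsilon$ and $h(x)=q_+'(v_+)$. The step decreases both $\tau_+$ and $\tau_-$, and by (3.3) it leaves $\tau_+$ positive. Thus $S_0$ is a trap, and it contains all late iterates. □

**Theorem 3.1** *$\mathrm{STOP}(1)$ is decidable.*

*Proof.* Use (S1) to decide whether $D_*=\emptyset$. If so, MSG-1 does not stop, by Theorem 2.1. Otherwise compute the iterates. At each one, use (S1) to decide whether there exist $\bar v_+,\bar v_-,\varepsilon$ for which one of $S_0,S_+,S_-$ is a trap containing that iterate. A positive answer proves that MSG-1 never stops. By Lemma 3.1, after finitely many iterations either MSG-1 stops or the answer is positive. □

## 4 Two constraints

We construct a problem on which the dual iterates spiral towards a dual solution. Their distance from it is of order $\theta^k$ at time $k$, and their direction records $k\bmod p$. They also carry a very small second component, which decays more slowly and becomes comparable with the first at a prescribed time $N$. At that time the direction reveals $r=N\bmod p$. Then either one step enters $D_*$, or three steps reset the second component for the time $b_rN$.

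### 4.1 Problems made of arcs

In this subsection $m$ is arbitrary. We describe a dual point by its *state* $z=(y,\rho)$, where $\rho=1-c$. For a unit vector $u\in\mathbb R^m$, put

$$d(u)=(u,a),\qquad g_u(z)=\langle u,y\rangle+\rho .$$

A *power sum* is a finite linear combination, with real algebraic coefficients, of positive rational powers of $t$.

**Definition 4.1** *An arc is a triple $(u,\sigma,\gamma)$, where the direction $u$ is a unit vector and $\sigma,\gamma$ are power sums that are strictly increasing on an interval $[0,t_0]$. Its points are*

$$x(t)=\Big(\frac{\sigma(t)}{s}\,u,\ \int_0^t(\gamma-1)\,d\Big(\frac{\sigma}{s}\Big)\Big)\in\mathbb R^m\times\mathbb R,\qquad 0\le t\le t_0. \tag{4.1}$$

Let $K$ be the set of points of finitely many arcs, and let $h$ and $f$ be the projections of $\mathbb R^m\times\mathbb R$ onto its two factors. At the state $z$,

$$s\,L(x(t),y,c)=\int_0^t\big(\gamma-g_u(z)\big)\,d\sigma . \tag{4.2}$$

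The only feasible point is $0$, so $M_P=0$. By (4.2), the state $z=0$ is a dual solution. If Step 1 selects $x(t)$ with $t>0$, the next state is

$$z-\sigma(t)\,d(u). \tag{4.3}$$

In this section all arcs will have $\sigma$ close to $\gamma/(1+a)$. Each step then moves $z$ approximately onto a plane $g_u=0$, as in the relaxation method [17]. The next lemma tells us which arc is used.

**Lemma 4.1** *For each $\beta\in(0,2]$ there exists $\eta\in(0,\alpha/2)$ with the following property. Suppose that the directions of the arcs are at mutual distances at least $\beta$, and that $|(1+a)\sigma/\gamma-1|\le\eta$ on $(0,t_0]$ for every arc. Let $(u,\sigma,\gamma)$ be one of the arcs, and suppose that $\|z/\lambda-d(u)\|\le\eta$ for some $\lambda>0$.*

*a) If $g_u(z)=\gamma(t)$ with $t\in(0,t_0]$, then the point $x(t)$ of this arc is the unique minimizer at the state $z$.*

*b) At the state $-z$, the unique minimizer is $0$.*

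*Proof.* For any arc and any $g>0$, the integral $\int_0^t(g-\gamma)\,d\sigma$ is maximized only at $t=\gamma^{-1}(\min\{g,\gamma(t_0)\})$. Integration by parts shows that the maximum is

$$V(g)=\int_0^g\sigma\big(\gamma^{-1}(\min\{v,\gamma(t_0)\})\big)\,dv .$$

Hence $2(1+a)V(g)\le(1+\eta)g^2$. If $g\le\gamma(t_0)$, then also $2(1+a)V(g)\ge(1-\eta)g^2$.

For every unit vector $u'$ we have

$$g_{u'}(d(u))=1+a-\tfrac12\|u-u'\|^2\ge\alpha,$$

and $g_{u'}(z)/\lambda$ differs from this number by at most $2\eta$. Choose $\eta<\alpha/2$ so small that

$$(1-\eta)(1+a-2\eta)^2>(1+\eta)\big(1+a-\tfrac12\beta^2+2\eta\big)^2 .$$

Then every $g_{u'}(z)$ is positive, and the arc with direction $u$ has a strictly larger value of $V$ than the others. By (4.2), this proves (a). At $-z$ every $g_{u'}$ is negative, so (4.2) is positive for $t>0$. This proves (b). □

### 4.2 Choice of the parameters

Now let $m=2$ and identify $\mathbb R^2$ with $\mathbb C$. Take $p$ as in Lemma 2.1, and put

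$$\omega=2\pi/p,\qquad \zeta=-e^{i\omega},\qquad R(y,\rho)=(\zeta y,\rho).$$

Since $4$ divides $p$, the integer $p/2+1$ is coprime to $p$. Thus $\zeta$ generates the group $G$ of $p$-th roots of unity. The isometry $R$ satisfies $Rd(u)=d(\zeta u)$ and $g_{\zeta u}(Rz)=g_u(z)$.

For $\xi\in(-1,1)$ define

$$w(\xi)=\Big(\frac1{1-\xi\zeta},\ \frac a{1-\xi}\Big),\qquad F(\xi)=g_1(w(\xi)).$$

Then $w(0)=d(1)$ and $F(0)=1+a$. Direct substitution gives

$$w(\xi)-d(1)=\xi\,Rw(\xi), \tag{4.4}$$

$$d(1)-(1-\xi^2)\,w(\xi)=-\xi\; d\Big(\frac{\zeta-\xi}{1-\xi\zeta}\Big), \tag{4.5}$$

where the last quotient has modulus one. Identity (4.4) will produce the two decaying components, and (4.5) will describe what happens when they meet.

**Lemma 4.2** *If $p$ is large enough, there exists $\mu_0\in(-1,0)$ at which $F-F(0)$ changes sign, and such that $u_*:=(\zeta-\mu_0)/(1-\mu_0\zeta)$ does not belong to $G$.*

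*Proof.* Put $C=\operatorname{Re}\zeta=-\cos\omega$ and $T=\tan(\omega/2)$, so that $T^2=(1+C)/(1-C)$. We have

$$F(\xi)-F(0)=\frac{\xi\,\Pi(\xi)}{(1-\xi)|1-\xi\zeta|^2},\qquad \Pi(\xi)=(C-\xi)(1-\xi)+a(1-2C\xi+\xi^2).$$

The substitution $\xi=(1-X)/(1+X)$ maps $(1,\infty)$ onto $(-1,0)$ and gives

$$(1+X)^2\,\Pi(\xi)=2(1-C)\big[(1+a)T^2X^2-X+a\big].$$

For small $T$, the bracket has a simple root

$$X_0=a+(1+a)a^2T^2+O(T^4)>1 .$$

Let $\mu_0$ be the corresponding value of $\xi$. Then $F-F(0)$ changes sign at $\mu_0$.

Write $-u_*=e^{i\omega'}$ with $|\omega'|\le\pi$. The definition of $u_*$ yields

$$\frac{e^{i\omega'}-1}{e^{i\omega'}+1}=\frac{1-\mu_0}{1+\mu_0}\cdot\frac{e^{i\omega}-1}{e^{i\omega}+1},$$

that is, $\tan(\omega'/2)=X_0T$. Expanding the arctangent, we get

$$\omega'-a\omega=\tfrac23\,a(a+1)(2a+1)\,T^3+O(T^5).$$

So $\omega'/\omega$ tends to $a$ as $p\to\infty$, and is eventually strictly larger than $a$. It is therefore not an integer for large $p$. Since $-1\in G$, it follows that $u_*\notin G$. □

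Fix such a $p$. Choose algebraic unit vectors $u_2,u_3$ so that the cosets $G$, $u_*G$, $u_2G$ and $u_3G$ are distinct.

**Lemma 4.3** *For each large even integer $M$, there exist real algebraic numbers $\mu\in(-1,0)$, $\delta$ and $\lambda_1>0$, and an algebraic unit vector $u_1$, with the following properties. With $\theta=\mu^M$, $\lambda_2=\theta$ and $\lambda_3=\theta^2$,*

$$F(\mu)=F(\theta), \tag{4.6}$$

$$w(\theta)-\delta w(\mu)=\sum_{i=1}^3\lambda_i\,d(u_i)+\theta^3R^3w(\theta). \tag{4.7}$$

*As $M\to\infty$, we have $\mu\to\mu_0$, $\theta\to0$, $\delta\to1-\mu_0^2$, $\lambda_1\to-\mu_0$ and $u_1\to u_*$.*

*Proof.* Near $\mu_0$, the function $F(\xi)-F(\xi^M)$ converges uniformly to $F(\xi)-F(0)$. By Lemma 4.2 it therefore has a zero $\mu$ tending to $\mu_0$. It is a nonzero rational function with algebraic coefficients, so $\mu$ is algebraic. This gives (4.6).

Let $Q(y,\rho)=\rho^2-a^2|y|^2$. Its zeros with $\rho>0$ are exactly the positive multiples of the vectors $d(u)$. Consider the polynomial

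$$\delta\mapsto Q\big(w(\theta)-\delta w(\mu)-\theta d(u_2)-\theta^2d(u_3)-\theta^3R^3w(\theta)\big). \tag{4.8}$$

Its coefficients are algebraic and converge to those of $Q(d(1)-\delta w(\mu_0))$. By (4.5), this limit vanishes at $0$ and at $1-\mu_0^2$. Its leading coefficient is $a^2\big((1-\mu_0)^{-2}-|1-\mu_0\zeta|^{-2}\big)\neq0$, so both roots are simple.

Hence (4.8) has a real algebraic root $\delta$ tending to $1-\mu_0^2$. By (4.5), the argument of $Q$ at this root tends to $-\mu_0\,d(u_*)$, whose last coordinate is positive. For large $M$ the argument therefore equals $\lambda_1d(u_1)$, with $\lambda_1$ and $u_1$ as stated. This is (4.7). □

For large $M$, the points $u_1,u_2,u_3$ of the unit circle are distinct, so the vectors $d(u_i)$ form a basis of $\mathbb R^3$. Define real algebraic numbers $e_i$ by

$$\delta\mu^3R^3w(\mu)=\sum_{i=1}^3e_i\,d(u_i).$$

Put $W_1(t)=t\,(w(\theta)-\delta w(\mu))$ and $\gamma_1(t)=g_{u_1}(W_1(t))$. The set $K$ consists of three kinds of arcs.

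*Waiting arcs.* For each residue $r$ modulo $p$, take the arc $(\zeta^r,\ t/F(\theta),\ t)$.

*Resetting arcs.* For each even residue $r\notin H$, let $\nu=(1+(M-1)b_r)/M>1$. For $i=1,2,3$, define

$$\sigma_i(t)=\lambda_it+e_it^{\nu},\qquad \gamma_i(t)=g_{u_i}(W_i(t)),\qquad W_{i+1}(t)=W_i(t)-\sigma_i(t)\,d(u_i),$$

where the dependence on $r$ is omitted from the notation. Take the three arcs $(\zeta^ru_i,\sigma_i,\gamma_i)$. By (4.7) and the definition of the $e_i$,

$$W_4(t)=R^3\big(\theta^3t\,w(\theta)-\delta\mu^3t^{\nu}w(\mu)\big). \tag{4.9}$$

*Halting arcs.* For each $r\in H$, take the arc $(\zeta^ru_1,\sigma_0,\gamma_1)$, where $\sigma_0(t)=(\lambda_1+\sqrt\theta)\,t$.

It remains to fix $M$ and $t_0$. Let $2\beta$ be the least distance between distinct points of $G\cup u_*G\cup u_2G\cup u_3G$, and take $\eta$ from Lemma 4.1. Neither depends on $M$. By Lemma 4.3, the following estimates hold as $M\to\infty$.

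For the waiting arcs, uniformly in $j\ge1$,

$$\frac{1+a}{F(\theta)}=1+O(\theta),\qquad w(\theta)-\delta(\theta/\mu)^jw(\mu)=d(1)+O(\theta). \tag{4.10}$$

For the resetting arcs, by (4.7) and $\nu>1$,

$$\lim_{t\downarrow0}\frac{W_i(t)}{\lambda_it}=d(u_i)+O(\theta),\qquad \lim_{t\downarrow0}\frac{(1+a)\sigma_i(t)}{\gamma_i(t)}=1+O(\theta)\qquad(i=1,2,3). \tag{4.11}$$

For the halting arcs, again by (4.7),

$$\frac{(1+a)\sigma_0(t)}{\gamma_1(t)}=1+O(\sqrt\theta),\qquad \frac{W_1(t)-\sigma_0(t)d(u_1)}{t\sqrt\theta}=-d(u_1)+O(\sqrt\theta), \tag{4.12}$$

where the left-hand sides do not depend on $t$.

Fix $M$ so large that all these errors are smaller than $\eta$, and all directions are at mutual distances at least $\beta$. Then fix a rational $t_0>0$ so small that all $\sigma_i$ and $\gamma_i$ are strictly increasing on $[0,t_0]$, and the quotients in (4.11) stay within $\eta$ of $d(u_i)$ and $1$, respectively, on $(0,t_0]$. The resulting set $K\subset\mathbb R^3$ is compact and semialgebraic, and its arcs satisfy the assumptions of Lemma 4.1.

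### 4.3 Undecidability results

For integers $k\le N$, define the state

$$Z(k,N)=R^k\big(\theta^kw(\theta)-\delta\,\theta^N\mu^{k-N}w(\mu)\big).$$

Fix $N_0\ge4$ with $2(1+a)\theta^{N_0}\le t_0$, and so large that $Z(N,N)$ has $\rho\le1$, that is, $c\ge0$, for all $N\ge N_0$.

**Proposition 4.1** *Let $N\ge N_0$ be even, let $r=N\bmod p$, and start MSG-1 at the state $Z(N,N)$.*

*a) If $r\in H$, the algorithm makes one dual update and then stops.*

*b) If $r\notin H$ and $N'=b_rN$, it reaches $Z(N',N')$ after $N'-N$ updates, without stopping.*

*Every subproblem solved along the way has a unique solution.*

*Proof.* Put $t=\theta^N\le t_0$. Then $Z(N,N)=R^NW_1(t)$, and

$$g_{\zeta^ru_i}\big(R^NW_i(t)\big)=\gamma_i(t)$$

for each resetting or halting arc belonging to $r$.

Suppose that $r\in H$. By (4.7), $W_1(t)/(\lambda_1t)$ is the constant vector estimated in (4.11), so Lemma 4.1(a) selects the point with parameter $t$ on the halting arc. The next state is $R^N(W_1(t)-\sigma_0(t)d(u_1))$. By (4.12) and Lemma 4.1(b), the unique minimizer there is $0$. This proves (a).

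Suppose that $r\notin H$. By Lemma 4.1(a), (4.3) and (4.11), the next three states are $R^NW_2(t)$, $R^NW_3(t)$ and $R^NW_4(t)$. Since $N$ and $N'$ are even,

$$t^\nu=|\mu|^{N+(M-1)N'}=\theta^{N'}\mu^{N-N'} .$$

So (4.9) gives $R^NW_4(t)=Z(N+3,N')$. Note that $N'\ge2N>N+3$.

Now let $N+3\le k<N'$, and write

$$Z(k,N')=\theta^kR^k\big(w(\theta)-\delta(\theta/\mu)^{N'-k}w(\mu)\big).$$

By (4.10), $Z(k,N')/\theta^k$ is within $\eta$ of $d(\zeta^k)$. In particular,

$$0<g_{\zeta^k}(Z(k,N'))\le2(1+a)\theta^k\le t_0 .$$

Lemma 4.1(a) therefore selects the waiting arc with direction $\zeta^k$, and the update is

$$z\mapsto z-\frac{g_{\zeta^k}(z)}{F(\theta)}\,d(\zeta^k).$$

By (4.4) and (4.6), this linear map sends $R^kw(\xi)$ to $\xi R^{k+1}w(\xi)$, both for $\xi=\theta$ and for $\xi=\mu$. Hence it sends $Z(k,N')$ to $Z(k+1,N')$. Induction on $k$ proves (b). □

**Theorem 4.1** *Let $s,\alpha>0$ be rational and let $\theta_0\in(0,1)$. There exist a compact semialgebraic set $K\subset\mathbb R^3$ and a computable sequence of algebraic starting points such that the following statements hold for the problem*

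$$\text{minimize } x_3\quad\text{s.t.}\quad (x_1,x_2,x_3)\in K,\quad x_1=x_2=0 .$$

*i) The primal solution is unique and $D_*\ne\emptyset$.*

*ii) From each of the starting points, every subproblem of MSG-1 has a unique solution.*

*iii) Each of these runs either stops, or converges to a primal-dual solution with error $O(\theta_0^k)$ at iteration $k$.*

*iv) The set of indices of the starting points from which MSG-1 stops is undecidable.*

*Consequently, $\mathrm{STOP}(m)$ is decidable if and only if $m=1$.*

*Proof.* Use the construction above, with $M$ also large enough that $\theta\le\theta_0$. Take the starting states $Z(N,N)$ for even $N\ge N_0$. They are computed from $N$ and finitely many fixed algebraic numbers.

Statement (i) was observed after (4.2), and (ii) follows from Proposition 4.1. By the same proposition, MSG-1 stops from $Z(N,N)$ exactly when the process of Lemma 2.1 halts from $N$. Omitting the finitely many values $N<N_0$ does not affect undecidability, so (iv) holds.

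In an infinite run, the states listed in the proof of Proposition 4.1 have norm $O(\theta^{N+k})$ at iteration $k$. By (4.3) the selected values of $\sigma$ obey the same bound, and by (4.1) so do the primal iterates. This proves (iii).

For $m>2$, append constraint functions that are identically zero. The case $m=1$ is Theorem 3.1. □

**Corollary 4.1** *For the problem of Theorem 4.1, no computable function of the starting point bounds the number of iterations of the runs that stop. Moreover, $\mathrm{STOP}(2)$ remains undecidable when the starting point is required to be $(0,0)$.*

*Proof.* Given such a bound, we could decide termination by performing that many iterations. For the second statement, replace $f$ by $L(\cdot,y_0,c_0)$. The run of the new problem from $(0,0)$ is a translate of the original run from $(y_0,c_0)$. □

The singular shape of $K$ is not the cause of these results.

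**Corollary 4.2** *Let $s,\alpha>0$ be rational. There is a fixed problem with two constraints and $D_*\neq\emptyset$, in which $K=[0,1]^n$ and $f,h$ are polynomials with real algebraic coefficients, for which termination of MSG-1 from a given algebraic starting point is undecidable. This holds however the minimizers are selected.*

*Proof.* Let $J$ be the number of arcs. Substituting $t=t_0\xi^D$ for a suitable integer $D$, we parametrize them by polynomial maps $x^1(\xi),\dots,x^J(\xi)$ on $[0,1]$. For $(\xi,\kappa)\in[0,1]^{1+J}$, define

$$(h,f)(\xi,\kappa)=\sum_j\kappa_j\,x^j(\xi)+\big(0,\Lambda\Psi(\kappa)\big),\qquad \Psi(\kappa)=\sum_j\kappa_j(1-\kappa_j)+\sum_{i<j}\kappa_i\kappa_j .$$

The zero set $E$ of $\Psi$ in the cube consists of $0$ and the coordinate vectors. Near $E$, the first sum is at least $\frac12\operatorname{dist}(\kappa,E)$. By compactness, $\Psi$ dominates a positive multiple of $\operatorname{dist}(\cdot,E)$ on the whole cube.

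The point $(y,c)=(0,1)$ and all dual iterates in Theorem 4.1 lie in a bounded set. On that set, $L-\Lambda\Psi$ is Lipschitz in $\kappa$, with a constant independent of $\xi$, $y$, $c$ and $\Lambda$. So, for a large integer $\Lambda$, all minimizers at these dual points have $\kappa\in E$.

The map $(h,f)$ sends $[0,1]\times E$ onto the union of the arcs. Hence the values of $h$ and $f$ at the minimizers are the same as before, and so are the dual iterates and the stopping times. Finally, $q(0,1)=0$, and $\kappa=0$ is feasible with objective value $0$. Thus $(0,1)\in D_*$. □

**Remark 4.1** Theorem 4.1(i)–(iv) also holds for the stepsizes $s\|h(x_k)\|^{1/j-1}$, for every positive integer $j$. Replace $\sigma/s$ by $(\sigma/s)^j$ in (4.1). The update is still (4.3). In the proof of Lemma 4.1, the bounds on $V(g)$ become $(1\pm\eta)^jg^{j+1}$, up to a common factor, and the rest of the argument is unchanged. These rules tend to that of MSG-2 as $j\to\infty$. Termination is undecidable for each of them and decidable for their limit.

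## 5 The primal sequence

Theorem 2.1 says that the primal accumulation points are solutions. One might hope that, for semialgebraic data, the whole primal sequence converges. A continuum of arcs shows that its motion can instead be prescribed.

**Theorem 5.1** *Let $\Omega\subset[0,1]^l$ be nonempty and compact, and let $\Theta:\Omega\to\Omega$ be continuous. There is a problem with $2l+2$ constraints and continuous data on $K=\Omega\times\{0,1\}\times[0,1]$, with solution set $\Omega\times\{0,1\}\times\{0\}$ and $D_*\ne\emptyset$, which has the following property. For every $\xi\in\Omega$, there is a starting point from which all subproblems of MSG-1 have unique solutions and*

$$x_k=\Big(\Theta^k(\xi),\ k\bmod2,\ \frac{(3/4)^k}{5a}\Big).$$

*If $\Omega$ and $\Theta$ are semialgebraic, so is the problem.*

*Proof.* Let $\iota(\xi)=(\xi,1)/\|(\xi,1)\|$. For $\kappa=(\xi,j)\in\Omega\times\{0,1\}$, put $e(\kappa)=(\iota(\xi),0)$ if $j=0$, and $e(\kappa)=(0,\iota(\xi))$ if $j=1$. These are distinct unit vectors of $\mathbb R^{2l+2}$ with nonnegative coordinates. Let $\kappa^+=(\Theta(\xi),1-j)$. Since $e(\kappa)$ and $e(\kappa^+)$ are orthogonal,

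$$u(\kappa)=\tfrac45\,e(\kappa)-\tfrac35\,e(\kappa^+)$$

is a unit vector. Define $(h,f)(\kappa,t)$ as the point (4.1) of the arc with direction $u(\kappa)$, $\sigma(t)=\frac54t$ and $\gamma(t)=(\frac45+5a)t$. The feasible points are those with $t=0$, and all of them are optimal. By (4.2), the state $0$ is a dual solution.

Consider the state $z=t\,(e(\kappa),5a)$, with $0<t\le1/(5a)$. For every $\kappa'$,

$$g_{u(\kappa')}(z)\le t\Big(\tfrac45\langle e(\kappa'),e(\kappa)\rangle+5a\Big)\le\gamma(t),$$

and $g_{u(\kappa')}(z)=\gamma(t)$ exactly when $\kappa'=\kappa$. All arcs share $\sigma$ and $\gamma$, so by (4.2) the unique minimizer is $(\kappa,t)$. By (4.3), the next state is $\frac34t\,(e(\kappa^+),5a)$. The result follows by induction, starting from $\kappa=(\xi,0)$ and $t=1/(5a)$. □

For example, take $\Omega=[0,1]$ and $\Theta(\xi)=4\xi(1-\xi)$. Almost every orbit of $\Theta^2$ is dense. We obtain a semialgebraic problem with four constraints, and runs whose dual sequence converges linearly while the primal sequence accumulates at every point of two segments of solutions.

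**Remark 5.1** Theorem 4.1 concerns exact arithmetic and the exact test $h(x_k)=0$. If $D_*\ne\emptyset$, a test with a positive tolerance is always passed eventually, by Theorem 2.1. What cannot be predicted is whether MSG-1 ever delivers an exact solution together with its dual certificate. The normalization in MSG-2 removes this uncertainty. Our construction relies on nonconvexity, which lets the minimizer jump between arcs. We do not know whether $\mathrm{STOP}(m)$ is decidable for convex problems with $m\ge2$.
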